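# Optimal Constraint Relaxation in Approximate Linear Programs

Claude

*Autonomous unpublished manuscript*

## Abstract

Approximate linear programming (ALP) can amplify the representational error $\epsilon$ of a basis by the horizon $H=1/(1-\gamma)$. Petrik and Zilberstein (2009) proposed to limit this effect by turning the constraints into penalties whose weights dominate the optimal visitation frequencies. We determine how much such weights can achieve when their total is at most $CH$. We introduce a relaxed program that also uses the weights to decide which constraints to roll out, and prove a two-sided bound on its error. With $N$ queries to a generative model, for $N$ above a polynomial threshold, the amplification is $O(1+H\ln C/\ln N)$, regardless of the numbers of states and actions. No algorithm achieves a better order. Both statements hold for all $C\ge2$, and for all $C\ge1$ in deterministic problems. For large $C$, the leading constants also match asymptotically.

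## 1. Introduction

Large Markov decision processes (MDPs) are often solved by fitting the optimal value function with a few basis functions. The error of the result has two sources. The basis may miss the optimal value function by some amount $\epsilon$, and the fitting method may amplify that error.

For approximate linear programming (ALP), the error is at most $2H\epsilon$, where $H=1/(1-\gamma)$ (de Farias & Van Roy, 2003). Petrik and Zilberstein (2009) suggested two remedies for the factor $H$. One rolls the constraints out for $t$ steps, which takes $|\mathcal A|^t$ constraints per state. The other relaxes the constraints into penalties, with weights $d$ that dominate the optimal visitation frequencies. Their main theorem on the relaxation concerns the constraint violation and, under an additional condition, one side of the error.

Later relaxations have two-sided guarantees. They include the smoothed ALP (Desai et al., 2012), which uses the optimal frequencies themselves as weights, and programs built on states whose features cover all others (Lakshminarayanan et al., 2018; Shariff & Szepesvári, 2020). In terms of the uniform error $\epsilon$, these guarantees remain of order $H\epsilon$ in the worst case.

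In this paper we show that the weights $d$ contain enough information to do better. When $d^{\mathsf T}\mathbf 1\le CH$ and $C\ge2$, the best amplification attainable with $N$ queries to a generative model is

$$\Theta\!\left(1+\frac{H\ln C}{\ln N}\right),$$

once $N$ exceeds a polynomial threshold. We first set up the framework and show by example that the original relaxation does not remove the factor $H$. We then define roll-outs priced by $d$ and show how to estimate them. Next, we build a relaxed program from these roll-outs and prove the main error bound. Finally, we prove matching lower bounds for arbitrary algorithms.

## 2. Framework

This section fixes the notation, recalls the earlier theorem, and examines it on two small problems.

We consider an MDP with finite state and action sets $\mathcal S$ and $\mathcal A$, rewards $r(s,a)\in[0,1]$, and discount factor $\gamma\in(0,1)$. We write $Pv(s,a)$ for the expectation of $v$ at the successor of $(s,a)$. The Bellman constraints are $Av\ge b$, where

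$$(b-Av)(s,a)=r(s,a)+\gamma Pv(s,a)-v(s).$$

A *query* to the generative model names any pair $(s,a)$ and returns $r(s,a)$ and an independently sampled successor.

The basis matrix $M$ has $k$ columns, and $\mathbf 1\in\operatorname{span}(M)$. With $v^*$ the optimal value function, the *representational error* is

$$\epsilon=\min_{v\in\operatorname{span}(M)}\|v-v^*\|_\infty ,$$

and $\hat v$ denotes a minimizer. Since $0\le v^*\le H$, we have $\epsilon\le H/2$. We fix a distribution $c$ over states, and write $\|x\|_{1,c}=\sum_s c(s)|x(s)|$ and $[x]_+=\max\{x,0\}$.

Let $\pi^*$ be a deterministic optimal policy, let $S_0,S_1,\dots$ be its trajectory, and put $a_t=\pi^*(S_t)$. Its visitation frequencies are

$$y^*(s,a)=\mathbf E_c\sum_{t\ge0}\gamma^t\,\mathrm I\{S_t=s,\ a_t=a\}.$$

They form an optimal dual solution of the exact linear program, and they sum to $H$. We use the following hypothesis throughout.

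**Assumption 1.** *The weights satisfy $d=y^*+\Delta d$ with $\Delta d\ge\mathbf 0$, and $d^{\mathsf T}\mathbf 1\le CH$.*

We write $D=\Delta d^{\mathsf T}\mathbf 1$, so the smallest admissible $C$ is $1+D/H$. An algorithm knows $d$, but not $y^*$ or $\epsilon$.

The relaxed program of Petrik and Zilberstein (2009) is

$$\min_{v\in\operatorname{span}(M)}\ c^{\mathsf T}v+d^{\mathsf T}[b-Av]_+ .\tag{2.1}$$

Their Theorem 9 states that a minimizer $\tilde v$ satisfies

$$\|[b-A\tilde v]_+\|_{1,\Delta d}\le(2+D)\epsilon .\tag{2.2}$$

It also states that $\|[\tilde v-v^*]_+\|_{1,c}\le\epsilon$ if the constraints violated by $\hat v$ have total weight below $H$. Both statements need correction, and a small violation does not imply a small error.

Consider a cycle of two states with one action, rewards $1$ and $0$, uniform $c$, and $M=\mathbf 1$. Then $v^*=(1,\gamma)/(1-\gamma^2)$, $\epsilon=1/(2+2\gamma)$, and $y^*=(H/2,H/2)$. Take $\Delta d=(D,0)$ with $0<D<H/2$. At $v=Hx\mathbf 1$, the objective is

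$$Hx+(H/2+D)[1-x]_++(H/2)[-x]_+ ,$$

whose unique minimizer is $x=0$. The weighted violation is $2(1+\gamma)D\epsilon$, which contradicts Eq. (2.2) for $\gamma=0.9$ and $D=1$. More importantly,

$$\|\tilde v-v^*\|_{1,c}=H/2=(1+\gamma)H\epsilon$$

however small $D$ is.

Eq. (2.2) is correct up to a constant. The objective of Eq. (2.1) exceeds $c^{\mathsf T}v^*$ by $y^{*\mathsf T}[Av-b]_++\Delta d^{\mathsf T}[b-Av]_+$. This is at most $2(1+\gamma)D\epsilon$ at $v=\hat v-(1+\gamma)H\epsilon\mathbf 1$.

For the second statement, add an absorbing state with reward $0$, and add its indicator to the basis. Let $c=(1/4,1/4,1/2)$ and $d=3y^*=3Hc$. The best fit $\hat v=(H/2,H/2,0)$ violates one constraint, of weight $3H/4$. Yet the minimizer is $\tilde v=(H,H,0)$, and $\|[\tilde v-v^*]_+\|_{1,c}=H/4$.

Removing the factor $H$ therefore requires a different program.

## 3. Priced Constraint Roll-out

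In this section, we use $d$ to select multi-step constraints. The frequencies $y^*$ must fit under $d$, so the optimal policy cannot often take an action that holds a small share of the weight at its state. We make such actions expensive to roll out.

**Definition 2.** Let $p(a|s)=d(s,a)/\sum_{a'}d(s,a')$, with $0/0=0$. For parameters $\alpha\ge1$ and $\beta>0$, the *price* of an action is

$$\ell(s,a)=\alpha\ln\frac1{p(a|s)}+\beta\ \in[\beta,\infty].$$

For a *budget* $K\ge0$, define recursively

$$\begin{aligned}V_Kv(s)&=\max\Big\{v(s),\ \max_{a:\,\ell(s,a)\le K}Q_{K-\ell(s,a)}v(s,a)\Big\},\\ Q_Kv(s,a)&=r(s,a)+\gamma P(V_Kv)(s,a),\end{aligned}\tag{3.1}$$

where an empty maximum is $-\infty$. The *rolled-out residual* is $R_Kv(s,a)=Q_Kv(s,a)-v(s)$.

Thus $Q_Kv(s,a)$ is the best expected discounted return of a strategy that takes $a$ for free, spends at most $K$ on further actions, and collects $v$ when it stops. Both the actions and the decision to stop may depend on the states observed. For $K<\beta$ we recover $R_Kv=b-Av$.

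Multi-step constraints of fixed length appear in Petrik and Zilberstein (2009) and Wang et al. (2015). Yang et al. (2026) combine them with penalties and prove that sufficiently large penalties are exact. Limiting a search by the probability of a path under a reference policy is the idea behind Levin tree search (Orseau et al., 2018).

Induction on $\lfloor K/\beta\rfloor$ in Eq. (3.1) gives three properties.

- **(P1)** $Q_Kv(s,a)$ is convex, piecewise linear, and $1$-Lipschitz in $v$ for the maximum norm.
- **(P2)** If $\|v\|_\infty\le H$, then $|V_Kv|\le H$ and $|Q_Kv|\le H$, because $1+\gamma H=H$.
- **(P3)** If $v\le v^*$, then $V_Kv(s)\le v^*(s)$ and $Q_Kv(s,a)\le v^*(s)$, because $Av^*\ge b$.

The next lemma shows that a residual of size $\kappa$ is paid once per $K$ units of price, rather than once per step.

**Lemma 3.** *Let $K>0$, $\kappa\ge0$, $v\in\mathbb R^{\mathcal S}$, and $g=[R_Kv-\kappa\mathbf 1]_+$. Write $\ell_t=\ell(S_t,a_t)$. For every state $s$ with $c(s)>0$,*

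$$v^*(s)-v(s)\le\kappa+\mathbf E_s\sum_{t\ge0}\gamma^t\Big(\frac{\kappa\,\ell_t}{K}+g(S_t,a_t)\Big).$$

*Proof.* The prices $\ell_t$ are finite almost surely, since $d\ge y^*$. Let $\tau_0=0$, and let $\tau_{j+1}$ be the first $t>\tau_j$ with $\ell_{\tau_j+1}+\dots+\ell_t>K$. Because $\ell_t$ is a function of $S_t$, these are stopping times. Their increments lie between $1$ and $K/\beta+1$.

The actions strictly between $\tau_j$ and $\tau_{j+1}$ cost at most $K$ in total. Following $\pi^*$ and stopping at $\tau_{j+1}$ is therefore one of the strategies available in $Q_Kv(S_{\tau_j},a_{\tau_j})$. The strong Markov property gives

$$\mathbf E_s\Big[\sum_{t=\tau_j}^{\tau_{j+1}-1}\gamma^tr(S_t,a_t)+\gamma^{\tau_{j+1}}v(S_{\tau_{j+1}})-\gamma^{\tau_j}v(S_{\tau_j})\Big]\le\mathbf E_s\Big[\gamma^{\tau_j}\big(\kappa+g(S_{\tau_j},a_{\tau_j})\big)\Big].$$

Sum over $j\ge0$. The left side telescopes to $v^*(s)-v(s)$. On the right, $g\ge0$ lets us extend the sum of the $g$ terms to all times. Finally,

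$$K\gamma^{\tau_{j+1}}\le\sum_{t=\tau_j+1}^{\tau_{j+1}}\gamma^t\ell_t ,$$

so $\sum_j\gamma^{\tau_j}\le1+K^{-1}\sum_t\gamma^t\ell_t$. □

It remains to bound the prices paid by the optimal policy.

**Lemma 4.** *Let $S_0\sim c$ and $w_t=1/p(a_t|S_t)\ge1$. Then*

$$\ell_t\le\alpha\ln C+\beta+\frac{\alpha(w_t-1)}C\qquad\text{and}\qquad\mathbf E_c\sum_{t\ge0}\gamma^t(w_t-1)\le(C-1)H.$$

*Proof.* Since $C\ge1$, we have $\ln(w_t/C)\le w_t/C-1\le(w_t-1)/C$, which proves the first claim. At each visited state, $y^*\le d$ implies

$$\frac{y^*(s,\pi^*(s))}{p(\pi^*(s)|s)}\le\sum_ad(s,a).$$

Summing over these states gives $\mathbf E_c\sum_t\gamma^tw_t\le CH$. □

### 3.1. Constraint Estimation

We now show that a rolled-out constraint can be estimated with $e^K$ times a polynomial number of queries. Let $q=\lceil2+\ln C\rceil$. We use two choices of prices:

$$\alpha=1,\qquad\beta=1/H,\tag{3.2}$$

$$\alpha=1+4/q,\qquad\beta=12+\ln q.\tag{3.3}$$

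In stochastic problems we use multilevel Monte Carlo (Giles, 2008), which Beck et al. (2023) applied recursively to Bellman equations. Here the accuracy requested for an action depends on its weight, and the prices in Eq. (3.3) pay for the sampling overhead.

**Lemma 5.** *Fix $(s,a)$, $K\ge0$, and $\delta\in(0,1]$.*

1. *In a deterministic MDP with prices (3.2), at most $2He^K$ queries determine $Q_Kv(s,a)$ for all $v$.*
2. *In any MDP with prices (3.3), at most $40000\,q\,e^K\delta^{-4}$ queries, chosen independently of $v$, yield estimates $\hat Q(v)$ such that $\mathbf E|\hat Q(v)-Q_Kv(s,a)|\le H\delta$ for each $v$ with $\|v\|_\infty\le H$.*

*Proof.* For part 1, consider the action sequences of length $t$ from the successor of $(s,a)$. Their probabilities under $p$ sum to at most one, and a sequence of price at most $K$ has probability at least $e^{t/H-K}$. Enumerating all affordable sequences thus takes at most $1+\sum_{t\ge1}e^{K-t/H}\le2He^K$ queries.

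For part 2, we define two mutually recursive estimators. Every call uses fresh samples. The first is

$$\hat V(s,K,\delta)=\max\Big\{v(s),\ \max_{a:\,\ell(s,a)\le K}\hat Q\big(s,a,K-\ell(s,a),\ \delta\,p(a|s)^{1/q}\big)\Big\}.$$

To define $\hat Q(s,a,K,\delta)$, let $J$ be the least integer with $2^{-J}\le\delta/2$, so that $2^J<4/\delta$. For a sampled successor $S'$ of $(s,a)$, put

$$Z_0=0,\qquad Z_j=r(s,a)+\gamma\hat V(S',K,2^{-j})\quad(j\ge1).$$

Let $Y_j=Z_j-Z_{j-1}$, with the same $S'$ in both terms. For each $j=1,\dots,J$, average $n_j=72q\,8^{J-j}$ independent copies of $Y_j$. The estimate $\hat Q$ is the sum of these averages. No query depends on $v$.

Write $\|X\|_q=(\mathbf E|X|^q)^{1/q}$. We prove two claims, for all states, actions and $\delta\in(0,1]$, by induction on $\lfloor K/\beta\rfloor$.

- **(V)** $\|\hat V-V_Kv(s)\|_q\le H\delta$, using at most $e^K\delta^{-4}-1$ queries.
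- **(Q)** $\|\hat Q-Q_Kv(s,a)\|_q\le H\delta$, using at most $40000\,q\,e^K\delta^{-4}$ queries.

*Claim (V).* If no action is affordable, which covers the case $K<\beta$, the estimate is exact and uses no queries. Otherwise, apply (Q) at the smaller budgets. The error of a maximum is at most the largest of the individual errors, so

$$\|\hat V-V_Kv(s)\|_q^q\le\sum_a(H\delta)^qp(a|s)\le(H\delta)^q .$$

The number of queries is at most

$$\sum_{a:\,\ell(s,a)\le K}40000\,q\,e^{K-\ell(s,a)}\delta^{-4}p(a|s)^{-4/q}\le40000\,e^{-12}e^K\delta^{-4}\le\tfrac14e^K\delta^{-4}.$$

This is at most $e^K\delta^{-4}-1$, since $K\ge\beta\ge12$.

*Claim (Q).* Let $Z=r(s,a)+\gamma V_Kv(S')$. Then $\|Z_j-Z\|_q\le H2^{-j}$, by (P2) for $j=0$ and by (V) at budget $K$ for $j\ge1$. Hence $\|Y_j\|_q\le3H2^{-j}$. The expectations telescope to $\mathbf E\hat Q=\mathbf EZ_J$, so the bias is at most $H2^{-J}$.

For independent variables $X_i$ and $q\ge2$, symmetrization and the inequalities of Khintchine and Minkowski give the standard bound

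$$\Big\|\sum_i(X_i-\mathbf EX_i)\Big\|_q^2\le4q\sum_i\|X_i\|_q^2 .$$

Therefore

$$\|\hat Q-\mathbf E\hat Q\|_q^2\le36qH^2\sum_{j=1}^J\frac{4^{-j}}{n_j}=\frac{H^2}{2}\,8^{-J}\sum_{j=1}^J2^j\le H^24^{-J}.$$

The total error is at most $2H2^{-J}\le H\delta$. One copy of $Y_j$ uses at most $\frac{17}{16}e^K16^j$ queries, so the total number is at most

$$\tfrac{17}{16}e^K\sum_{j=1}^Jn_j16^j\le153\,q\,e^K16^J\le40000\,q\,e^K\delta^{-4}.\qquad\square$$

## 4. Relaxed Linear Program

In this section, we relax the rolled-out constraints and prove the main theorem. For a budget $K>0$, let

$$z=1+\frac{H(\alpha\ln C+\beta)}K,\qquad\lambda=z+\frac{2\alpha H(1-1/C)}K .$$

The program is

$$\min_{v\in\operatorname{span}(M),\ \kappa\ge0}\ F(v,\kappa)=c^{\mathsf T}v+\lambda\kappa+2\,d^{\mathsf T}[R_Kv-\kappa\mathbf 1]_+ .\tag{4.1}$$

A solution $(v,\kappa)$ defines the approximate value function $v+z\kappa\mathbf 1\in\operatorname{span}(M)$. By (P1), Eq. (4.1) can be written as a linear program.

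The variable $\kappa$ is a tolerance shared by all constraints. With one-step constraints, such a tolerance is equivalent to shifting $v$ by a constant, as Petrik and Zilberstein (2009) observed. This equivalence fails when the roll-outs have different lengths. A single penalized slack variable also appears in de Farias and Van Roy (2006). The factor $2$ in the penalty, and its use in obtaining a two-sided bound, come from Desai et al. (2012).

We first show that the objective controls the error at every point.

**Proposition 6.** *For all $v\in\mathbb R^{\mathcal S}$ and $\kappa\ge0$,*

$$\|v+z\kappa\mathbf 1-v^*\|_{1,c}+2\,\|[R_Kv-\kappa\mathbf 1]_+\|_{1,\Delta d}\le F(v,\kappa)-c^{\mathsf T}v^* .$$

*Proof.* Let $g=[R_Kv-\kappa\mathbf 1]_+$. For $c(s)>0$, Lemma 3 and the first claim of Lemma 4 give

$$v^*(s)-v(s)-z\kappa\le\mathbf E_s\sum_{t\ge0}\gamma^t\Big(\frac{\alpha\kappa(w_t-1)}{CK}+g(S_t,a_t)\Big).$$

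The right side is nonnegative, so it also bounds the positive part of the left side. Averaging over $c$ and using the second claim of Lemma 4, we obtain

$$c^{\mathsf T}[v^*-v-z\kappa\mathbf 1]_+\le\tfrac12(\lambda-z)\kappa+y^{*\mathsf T}g .$$

The identity $|x|=x+2[-x]_+$ now yields

$$\|v+z\kappa\mathbf 1-v^*\|_{1,c}\le c^{\mathsf T}(v-v^*)+\lambda\kappa+2y^{*\mathsf T}g .$$

Add $2\Delta d^{\mathsf T}g$ to both sides. □

In particular, $F$ is bounded below by $c^{\mathsf T}v^*$, so its minimum is attained. We can now state the main theorem.

**Theorem 7.** *In any MDP satisfying Assumption 1, let $(v,\kappa)$ solve Eq. (4.1), and let $\tilde v=v+z\kappa\mathbf 1$. Then*

$$\|\tilde v-v^*\|_{1,c}+2\,\|[R_Kv-\kappa\mathbf 1]_+\|_{1,\Delta d}\le2\lambda\epsilon .$$

*In particular, with prices (3.2) and $C=1+D/H$,*

$$\|\tilde v-v^*\|_{1,c}\le\Big(2+\frac{2+6H\ln(1+D/H)}K\Big)\epsilon\le\Big(2+\frac{2+6D}K\Big)\epsilon .\tag{4.2}$$

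*Proof.* Let $v^-=\hat v-\epsilon\mathbf 1$. Then $v^-\in\operatorname{span}(M)$ and $v^*-2\epsilon\mathbf 1\le v^-\le v^*$. By (P3), $R_Kv^-\le2\epsilon\mathbf 1$. The penalty therefore vanishes at $(v^-,2\epsilon)$, and

$$F(v,\kappa)\le F(v^-,2\epsilon)\le c^{\mathsf T}v^*+2\lambda\epsilon .$$

Proposition 6 gives the first claim. Eq. (4.2) follows from $1-1/C\le\ln C\le C-1$. □

Unlike Eq. (2.2), this bound controls the error of the value function on both sides, and it needs no condition on the constraints that $\hat v$ violates. The excess weight $D$ enters through $H\ln(1+D/H)$ and is divided by $K$. For bounded $D$, the bound does not depend on the horizon, while Eq. (2.1) can still have error $(1+\gamma)H\epsilon$.

When $|\mathcal A|<C$, one may instead take $p$ uniform. Lemma 4, and hence the first claim of Theorem 7, then holds with $|\mathcal A|$ in place of $C$.

We next solve the program from samples. For an accuracy $\xi\in(0,1/4]$ and a failure probability $\eta\in(0,1)$, put

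$$\delta=\frac{\xi}{100\,CH^2},\qquad n=\Big\lceil\frac2{\delta^2}\Big((k+1)\ln\frac5\delta+\ln\frac2\eta\Big)\Big\rceil,\qquad N_0=40000\,q\,n\,\delta^{-4}.$$

Up to logarithmic factors, $N_0$ is of order $k(CH^2/\xi)^6$. It does not depend on $|\mathcal S|$ or $|\mathcal A|$.

**Theorem 8.** *For $N\ge eN_0$, there is an algorithm that makes at most $N$ queries and returns $\tilde v\in\operatorname{span}(M)$ such that, with probability at least $1-\eta$,*

$$\|\tilde v-v^*\|_{1,c}\le\Big(2+\frac{2H\big(\ln C+\ln(3+\ln C)+22\big)}{\ln(N/N_0)}\Big)\epsilon+\xi .$$

*For deterministic MDPs, the coefficient of $\epsilon$ can be replaced by $2+(2+6H\ln C)/\ln(N/N_0)$.*

*Proof.* Set $K=\ln(N/N_0)\ge1$. Use prices (3.3) in general and prices (3.2) in the deterministic case. Under (3.3), we have $\alpha\le3$, $\alpha\ln C\le\ln C+4$, and $\beta\le12+\ln(3+\ln C)$. In both cases, $2\lambda$ is at most the stated coefficient, and $\lambda\le25CH$.

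Take an $H\delta$-net of $\{v\in\operatorname{span}(M):\|v\|_\infty\le H\}$ in the maximum norm, with at most $(3/\delta)^k$ points. Let $\mathcal G$ be its product with the multiples of $H\delta$ in $[0,4H]$. Then $|\mathcal G|\le(5/\delta)^{k+1}$.

Draw $n$ independent pairs $(s_i,a_i)$ from $d/(d^{\mathsf T}\mathbf 1)$, and apply Lemma 5 independently to each. This takes at most $N_0e^K=N$ queries. Clip the estimates $\hat Q_i(v)$ to $[-H,H]$, which by (P2) does not increase their error. Return $v+z\kappa\mathbf 1$, where $(v,\kappa)\in\mathcal G$ minimizes

$$\hat F(v,\kappa)=c^{\mathsf T}v+\lambda\kappa+\frac{2\,d^{\mathsf T}\mathbf 1}n\sum_{i=1}^n\big[\hat Q_i(v)-v(s_i)-\kappa\big]_+ .$$

At a fixed point of $\mathcal G$, the summands are independent and lie in $[0,2H]$. Their mean is within $H\delta$ of $d^{\mathsf T}[R_Kv-\kappa\mathbf 1]_+/(d^{\mathsf T}\mathbf 1)$. By Hoeffding's inequality, their average deviates from its mean by more than $H\delta$ with probability at most $2e^{-n\delta^2/2}$. A union bound shows that, with probability at least $1-\eta$, we have $|\hat F-F|\le4CH^2\delta$ on all of $\mathcal G$.

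The function $v^-$ from the proof of Theorem 7 has $\|v^-\|_\infty\le H$. Choose $(v',\kappa')\in\mathcal G$ with

$$\|v'-v^-\|_\infty\le H\delta,\qquad2\epsilon+2H\delta\le\kappa'\le2\epsilon+3H\delta .$$

By (P1), the penalty in $F$ vanishes at $(v',\kappa')$. The selected point therefore satisfies

$$F(v,\kappa)-c^{\mathsf T}v^*\le2\lambda\epsilon+H\delta(1+3\lambda+8CH)\le2\lambda\epsilon+\xi .$$

Proposition 6 completes the proof. □

For fixed $C$, the polynomial budget $N=N_0^2$ already reduces the amplification from order $H$ to $O(H/\ln H)$ as $H\to\infty$.

## 5. Lower Bounds

In this section, we show that no algorithm can make substantially better use of $d$.

Fix $\gamma$, $C\ge1$, $k\ge2$, and $\xi\in(0,1/4]$. Consider randomized algorithms that are given $\mathcal S,\mathcal A,c,M$ and $d$, make at most $N\ge1$ adaptive queries, and return $\tilde v\in\operatorname{span}(M)$. Let $\Lambda^*(N)$ be the infimum of the numbers $\Lambda\ge0$ for which some such algorithm guarantees

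$$\mathbf P\big[\|\tilde v-v^*\|_{1,c}\le\Lambda\epsilon+\xi\big]\ge2/3$$

on every problem that has at most $k$ features and satisfies Assumption 1.

The construction hides a sequence of actions, as in the planning lower bound of Kearns et al. (2002). To keep $d$ from revealing the answer, it also gives weight to randomly placed states that may be unreachable. Foster et al. (2022) use this device in offline reinforcement learning.

**Lemma 9.** *Let $m\ge2$, $L\ge1$ and $T\ge L+1$ be integers such that*

$$m^L\ge4N\qquad\text{and}\qquad1+(2m-1)\frac{1-\gamma^{L+1}}{1-\gamma^T}\le C.\tag{5.1}$$

*Then $\Lambda^*(N)\ge2/(1-\gamma^T)-3$, even for deterministic MDPs.*

*Proof.* We define two distributions over deterministic MDPs, called *open* and *closed*.

*States.* Let $W>m$ be a large integer, and let the actions be $1,\dots,W$. The states form layers $X_0,\dots,X_{T-1}$, and every transition moves to the next layer modulo $T$. For $1\le j\le L$, layer $X_j$ has $2W$ states, split uniformly at random into a good half $G_j$ and a bad half $B_j$. The other layers have $W$ states. Each state has a *key* action. Keys are independent and uniform on $\{1,\dots,m\}$ in layers $j<L$, and equal to $1$ in the other layers.

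*Transitions.* The key actions follow independent, uniformly random bijections:

- from $X_0$ to $G_1$ in the open problem, and from $X_0$ to $B_1$ in the closed problem;
- from $G_j$ to $G_{j+1}$ and from $B_j$ to $B_{j+1}$, for $1\le j<L$;
- from each of $G_L$, $B_L$, and $X_j$ with $j>L$, to the next layer.

Every other pair $(s,a)$ with $s\in X_j$ has a fixed successor. It is drawn independently and uniformly from $B_{j+1}$ if $j<L$, and from the next layer otherwise.

*Rewards.* Rewards are $1$ outside $B_L$ and $0$ in $B_L$, with one exception. In the open problem, a uniformly random action $a^\circ\in\{1,\dots,W\}$ pays $1$ in $B_L$ as well.

*Inputs.* The distribution $c$ is uniform on $X_0$. The features are $\mathbf 1$ and $\phi$, where

$$\phi(s)=\frac{\gamma^{(L-j)\bmod T}}{1-\gamma^T}\qquad\text{for }s\in X_j .$$

For $s\in X_j$, let $d(s,a)=\gamma^j/((1-\gamma^T)W)$ if $a$ is a possible key in layer $j$, and $d(s,a)=0$ otherwise. These inputs are the same for every realization of both problems. Layer $j$ has weight at most $2m\gamma^j/(1-\gamma^T)$ if $j\le L$, and weight $\gamma^j/(1-\gamma^T)$ otherwise. Eq. (5.1) thus gives $d^{\mathsf T}\mathbf 1\le CH$.

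*Values.* In the open problem, it is optimal to play $a^\circ$ in $B_L$ and the key elsewhere. This gives $v^*=H\mathbf 1$ and $\epsilon=0$.

In the closed problem, a trajectory that starts outside the good sets enters $B_L$ on every pass through layer $L$. From $G_j$, the keys avoid $B_L$ on the first pass, and no policy avoids it later. Playing the keys is therefore optimal, with $v^*=H-\phi+\gamma^{L-j}$ on $G_j$ and $v^*=H-\phi$ elsewhere. Hence $\epsilon\le1/2$.

In both problems, the optimal trajectory from $c$ uses only keys, and at time $t$ it is uniform on $W$ states of $X_{t\bmod T}$. Thus $y^*\le d$. The two values of $c^{\mathsf T}v^*$ differ by $\Gamma=\gamma^L/(1-\gamma^T)$.

*An idealized simulator.* We may assume that the algorithm never repeats a query. For each problem, consider a simulator that keeps a table of the states met so far and works as follows.

- Each new state receives a fresh key.
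- A state in layers $1,\dots,L$ that is first named by the algorithm is labeled good or bad by a fair coin.
- The successor of each query is a uniformly random unmet state of the next layer, labeled as the transition rules require.

At most $2N$ states are met. In the true random MDP, condition on their keys and labels and on the past answers. A new key then has its original distribution, and the label of a newly named state is within $O(N/W)$ of a fair coin. A new successor is uniform on a subset of its target set that contains all unmet members of that set. It has therefore been met with probability at most $2N/(W-2N)$. Otherwise, by symmetry, it is uniform on the unmet states of its layer. So the true and idealized interactions can be coupled to agree except with probability $O(N^2/W)$.

*Comparing the problems.* Couple the two idealized simulators using the same state names, keys, coins and algorithmic randomness. Each met state has at most one parent. While the interactions agree, labels differ only at states reached from layer $0$ by keys alone. The answers therefore agree unless the algorithm queries $a^\circ$ or follows $L$ consecutive keys from layer $0$ to layer $L$.

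We bound both events in the closed interaction. That interaction does not depend on $a^\circ$, so the first event has probability at most $N/W$. The keys of layer-$0$ states and of bad states affect no answer or label, so they remain independent and uniform given all answers and labels. At most $N$ explored paths of length $L$ lead from layer $0$ to layer $L$, and each uses only such states. The second event thus has probability at most $Nm^{-L}\le1/4$.

For large $W$, the outputs in the two problems consequently have total variation distance below $1/3$. An algorithm with factor $\Lambda$ satisfies each of the following with probability at least $2/3$:

$$c^{\mathsf T}\tilde v\ge H-\xi\quad\text{(open)},\qquad c^{\mathsf T}\tilde v\le H-\Gamma+\Lambda/2+\xi\quad\text{(closed)}.$$

These two events cannot be disjoint, so $\Lambda\ge2\Gamma-4\xi$. The claim follows from $\Gamma\ge1/(1-\gamma^T)-1$ and $\xi\le1/4$. □

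Choosing the parameters gives a bound for every $C$.

**Theorem 10.** *Even for deterministic MDPs, $\Lambda^*(N)\ge1/2$ and*

$$\Lambda^*(N)\ge\begin{cases}\dfrac{2H\ln\lfloor C/2\rfloor}{\ln(C^2N)}-3&\text{if }C\ge4,\\[3mm]\dfrac{(C-1)H}{2\log_2(16N)}-3&\text{if }1<C\le4.\end{cases}$$

*Proof.* For the first claim, take two absorbing states with rewards $0$ and $1$, uniform $c$, $M=\mathbf 1$, and $d=y^*$. Every output has error at least $H/2=\epsilon$, so $\Lambda^*(N)\ge1-2\xi/H\ge1/2$.

For the other claims we use $1-\gamma^t\le t/H$. If $C\ge4$, apply Lemma 9 with $m=\lfloor C/2\rfloor$, $L=\lceil\log_m4N\rceil$ and $T=L+1$. The bound follows because $T\le\log_m(4m^2N)\le\log_m(C^2N)$.

If $1<C\le4$, take $m=2$ and $L=\lceil\log_24N\rceil\ge2$, and put

$$x=\frac{3(L+1)}{(C-1)H}\ge\frac{L+1}H .$$

Since $L+1\le\log_2(16N)$, it suffices to prove $\Lambda^*(N)\ge3/(2x)-3$. This is trivial for $x\ge1$. Otherwise, let $T$ be the least integer with $1-\gamma^T\ge x$. Then $T\ge Hx\ge L+1$, and Eq. (5.1) holds. By minimality, $1-\gamma^T\le x+1/H\le4x/3$. Lemma 9 gives the claim. □

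Combining the upper and lower bounds determines the optimal amplification.

**Corollary 11.** *Define $N_0$ with $\eta=1/3$, and let $N\ge N_0^2$. For every $C\ge2$,*

$$\Lambda^*(N)=\Theta\Big(1+\frac{H\ln C}{\ln N}\Big),$$

*with absolute constants. For deterministic MDPs, the same holds for every $C\ge1$. If $C$, $\ln N/\ln N_0$ and $H\ln C/\ln N$ all tend to infinity, then in both classes*

$$\Lambda^*(N)=(2+o(1))\frac{H\ln C}{\ln N}.$$

*Proof.* The upper bounds follow from Theorem 8 and $\ln(N/N_0)\ge\frac12\ln N$. The lower bounds follow from Theorem 10, using $C\le N_0$, $C-1\ge\ln C$, and $\ln\lfloor C/2\rfloor\ge\frac13\ln C$ for $C\ge4$. In the stated limit, both $\ln(N/N_0)$ and $\ln(C^2N)$ are $(1+o(1))\ln N$. Likewise, both $\ln\lfloor C/2\rfloor$ and $\ln C+\ln(3+\ln C)+22$ are $(1+o(1))\ln C$. □

## 6. Conclusion

Weights that dominate the optimal visitation frequencies indicate both which constraints to penalize and which to roll out. Using them for both purposes gives a two-sided error bound that grows only logarithmically with their total. The resulting trade-off between queries and error is optimal for all $C\ge2$, and for all $C\ge1$ in deterministic problems.

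Some questions remain open. In stochastic problems with $C$ close to $1$, Theorem 7 holds for the exact program, but the sampled guarantee $O(1+H/\ln N)$ does not meet the lower bound $\Omega(1+H\ln C/\ln N)$. Theorem 8 bounds the number of queries and not the running time, since its proof searches a net. Finally, the results bound the error of the value function in terms of the uniform error $\epsilon$. They do not cover the weighted maximum norms of Desai et al. (2012) or the return of the greedy policy.
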